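# An Exact Super-Twisting Differentiator of Every Order That Is Well Posed and Variation Diminishing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The super-twisting algorithm can cross zero infinitely often without being perturbed. This paper adds one state, which remembers the time scale of past excursions, and obtains a differentiator of arbitrary order $n-1$ with closed-form gains and a single parameter $L$. For every locally bounded measurable input, its solution is unique and satisfies an explicit incremental estimate. If the input has an integrable $n$th derivative, the output error changes sign at most $n$ more times than that derivative. For signals whose $n$th derivative is bounded by $\delta<L$, the differentiator is exact after an explicit time and has the optimal order of accuracy under bounded noise. If the noise is also uniformly continuous, all solutions converge to one another. In contrast, the memoryless homogeneous differentiators of negative degree have nonunique solutions for some arbitrarily small input, whatever their order and gains. For a scalar plant with an uncertain input coefficient, the corresponding controller retains finite-time convergence and the zero-crossing bound when the perturbation-rate bound is below $L$.

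**Keywords:** Sliding mode control | Super-twisting algorithm | Exact differentiation | Zero crossings | Incremental stability

## 1. Introduction

The super-twisting algorithm (STA) rejects Lipschitz perturbations exactly with a continuous control [1]. Its arbitrary-order counterpart is Levant's differentiator [2], which is exact in finite time and has the optimal order of accuracy under noise. Lyapunov methods give sufficient conditions on its gains [3, 4]. Beyond the first order, the standard tunings have been certified only recently, by computer and up to the third derivative [5].

These results describe convergence to the sliding set. They do not say how much the algorithm oscillates on the way, or whether a noisy input determines its response. For the scalar STA, Gutiérrez-Oribio and Stefanou [6] bounded from below the time needed to return to zero after an excursion of given amplitude. Their bounds allow crossings of vanishing amplitude to accumulate, and such accumulation does occur [7]. Uniqueness is also a real issue, because the incremental gain of the algorithm is infinite at every zero of the error, however large the preceding excursion was.

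The aim here is to settle both issues at every order without losing exactness. The starting point is the online certificate of [6], which attaches to each observed amplitude an earliest return time. The running maximum of such times is stored as a deadline, and the gains are set by the time left until that deadline. The gains then stay finite at an ordinary zero crossing and become infinite only when the estimates are exact.

With Laguerre coefficients as gains, the error equations become those of a birth–death chain. This structure gives the following results for the estimation of $n-1$ derivatives, for every $n\ge2$.

1. Every locally bounded measurable input produces a unique solution. The difference between two solutions obeys an explicit estimate for all time (Theorem 1 and Corollary 1).
2. If the $n$th derivative of the signal is bounded by $\delta$, the single condition $L>\delta$ gives exactness after an explicit time and the optimal order of accuracy under bounded noise (Theorem 2).
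3. If the input has an integrable $n$th derivative, of any size, the output error has at most $n$ more sign changes than that derivative (Theorem 3).
4. For $L>\delta$ and bounded, uniformly continuous noise, the initial state is forgotten (Theorem 4).

No differentiator with finitely many states appears to have been shown to combine these properties. The first fails for Levant's differentiator with any gains (Proposition 3).

Section 2 defines the algorithm and Section 3 proves the results. Section 4 gives explicit solutions. Section 5 relates the construction to earlier work and states its limitations, and Section 6 concludes.

## 2. Problem setting

Fix $n\ge2$. Let $\mathcal F_\delta$ be the set of signals $f$ on $[0,\infty)$ such that $f^{(n-1)}$ is locally absolutely continuous and $|f^{(n)}|\le\delta$ almost everywhere. A differentiator receives an input $y$, typically $f+\eta$ with noise $\eta$. It produces estimates $z=(z_0,\dots,z_{n-1})$ of $f,\dots,f^{(n-1)}$. Write
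$$e:=z_0-y,\qquad x_i:=z_i-f^{(i)},\qquad z_n:=0 .$$
Inputs are assumed continuous, except in Corollary 1.

With $\lceil e\rfloor^\gamma:=|e|^\gamma\operatorname{sgn}e$, the memoryless homogeneous differentiators of negative degree are
$$\dot z_{i-1}=z_i-k_i\lceil e\rfloor^{1-i\omega},\qquad i=1,\dots,n,\tag{1}$$
where $k_i>0$ and $0<\omega\le1/n$. Levant's differentiator is the case $\omega=1/n$, understood in the Filippov sense [8]. For $n=2$, the substitution $e=\sigma$, $\dot y=-\phi$ identifies (1) with the homogeneous STA acting on the plant $\dot\sigma=u+\phi$.

Choose $L>0$ and set $\tau(A):=(n!A/L)^{1/n}$. For an initial value $\theta_0\ge\tau(|e(0)|)$, define the deadline $b$ and the time scale $\theta$ by
$$b(t):=\max\Big\{\theta_0,\ \max_{0\le s\le t}\big[s+\tau(|e(s)|)\big]\Big\},\qquad \theta(t):=b(t)-t.\tag{2}$$
The proposed differentiator is
$$\dot z_{i-1}=z_i-i!\binom ni^2\frac{e}{\theta^{\,i}},\qquad i=1,\dots,n.\tag{3}$$

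Thus $\theta$ decreases at unit rate except when the constraint $\theta\ge\tau(|e|)$ is active. Formula (2) can be restarted from the current value of $\theta$, so $(z,\theta)$ is a state of dimension $n+1$.

When the constraint is active, (3) has the form (1) with $\omega=1/n$. For $n=2$ it is then the classical STA with $k_1=\sqrt{8L}$ and $k_2=L$. In that case $\tau(A)=\sqrt{2A/L}$ is the return-time bound $\tau_a(A)$ of [6] for the unperturbed STA with unit input coefficient.

**Definition 1 (Solution).** A solution is a pair $(z,\theta)$ such that $z$ is locally absolutely continuous, (2) holds, and there is a measurable function $r$ with $|r|\le1$ satisfying, almost everywhere,
$$n!\,e=L\theta^n r,\qquad \dot z_{i-1}=z_i-L\binom ni\frac{\theta^{\,n-i}}{(n-i)!}\,r .\tag{4}$$

Where $\theta>0$, this is (3). Where $\theta=0$, the function $r$ plays the role of the Filippov selection.

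**Definition 2 (Number of sign changes).** For an integrable function $\psi$ on $[0,T]$, let $Z(\psi)$ be the least $m$ such that $[0,T]$ splits into $m+1$ intervals, on each of which $\psi\ge0$ or $\psi\le0$ almost everywhere. If there is no such $m$, set $Z(\psi)=\infty$.

For continuous $\psi$, this is the supremum of the number of strict sign alternations along increasing sequences of times.

## 3. Main results

Dividing all signals and their bounds by $L$ reduces every statement to $L=1$. This normalization is used in all proofs and lemmas.

For $\varepsilon>0$, an *$\varepsilon$-solution* is defined by replacing $\tau(|e|)$ with $\tau(|e|+\varepsilon)$ in (2). A $0$-solution is a solution.

**Proposition 1 (Existence and closure).** *Solutions and $\varepsilon$-solutions exist on $[0,\infty)$. Suppose that $\varepsilon_m\ge0$ tends to zero, that inputs $y_m$ converge locally uniformly, and that the initial states converge. Then every corresponding sequence of $\varepsilon_m$-solutions has a subsequence converging locally uniformly to a solution for the limiting data.*

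*Proof.* For $\varepsilon>0$, one has $\theta\ge\tau(\varepsilon)$. The right-hand side of (3) is then a causal functional of $z$ that is locally Lipschitz in the uniform norm, and Picard iteration gives a local solution.

On a bounded interval, (2) gives $\theta(t)^{n-i}\le C(1+\max_{s\le t}|z_0(s)|)$, uniformly for bounded data and $0\le\varepsilon\le1$. By (4) and Gronwall's inequality, $z$ and $\dot z$ are uniformly bounded there. Hence there is no finite escape.

Along a subsequence, the functions $z$ converge locally uniformly and the functions $r$ converge weakly-$*$. The time scales converge locally uniformly by (2), so (4) passes to the limit. This also proves existence for $\varepsilon=0$. ∎

The next lemma identifies the state at the only times when the gains are infinite.

**Lemma 1 (State at a zero of the time scale).** *If $\theta(t_*)=0$ for some $t_*>0$, then*
$$y(t)=\sum_{i=0}^{n-1}z_i(t_*)\frac{(t-t_*)^i}{i!}+O\big((t_*-t)^n\big),\qquad t\uparrow t_* .$$
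*In particular, two solutions with the same input coincide at any positive time at which both time scales vanish. If $y=f\in\mathcal F_\delta$, then $x(t_*)=0$.*

*Proof.* Since $b$ is nondecreasing, $\theta(t)\le t_*-t$ for $t\le t_*$. By (4), $e=O((t_*-t)^n)$ and $\dot z_{i-1}=z_i+O((t_*-t)^{n-i})$. Integrating successively for $i=n,\dots,1$ gives the expansion. Its coefficients are uniquely determined by $y$. ∎

The deadline need not be absolutely continuous, so differentials below are Stieltjes measures. Continuous functions of bounded variation obey the usual chain and product rules. Moreover, the differentials of two such functions agree on the set where the functions agree. Both facts reduce to the Lipschitz case after reparametrization by time plus total variation.

Associate with $v\in\mathbb R^n$ and $\theta\ge0$ the polynomials
$$P_v(\xi):=\sum_{j=0}^{n-1}j!(-\xi)^jv_{n-1-j},\qquad U_\theta(\xi):=\int_0^\theta(1-s\xi)^{n-1}\,\mathrm ds,$$
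and let $\mathcal Tp:=\xi\,\partial_\xi(\xi p)$. Since $\mathcal TP_v=-\sum_{j=1}^nj!(-\xi)^jv_{n-j}$, equation (4) and the binomial theorem give
$$\partial_tP_z+\mathcal TP_z=-r(1-\theta\xi)^n-n!(-\xi)^ny .\tag{5}$$
Since $\mathcal TU_\theta=\theta\xi(1-\theta\xi)^{n-1}$ and $\theta=b-t$, one also has
$$\mathrm dU_\theta+\mathcal TU_\theta\,\mathrm dt=(1-\theta\xi)^{n-1}\mathrm db-(1-\theta\xi)^n\,\mathrm dt .\tag{6}$$

For $\Theta>0$, expand a polynomial as $p=\sum_kp_k(1-\Theta\xi)^k$. Let $[p]_\Theta:=(p_0,\dots,p_{n-1})$ denote its first $n$ coefficients. Define
$$\|v\|_\Theta:=\sum_{j=0}^{n-1}j!\Big(\frac2\Theta\Big)^j|v_{n-1-j}|.$$
Binomial expansion in each direction gives
$$\big\|[P_v]_\Theta\big\|_{\ell^1}\le\|v\|_\Theta,\qquad |v_{n-1-j}|\le\binom{n-1}j\frac{\Theta^j}{j!}\big\|[P_v]_\Theta\big\|_{\ell^1}.\tag{7}$$
The last entry of $[P_v]_\Theta$ is $(n-1)!\,v_0/\Theta^{n-1}$.

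For $0\le\theta\le\Theta$, the polynomial $1-\theta\xi$ is a convex combination of $1$ and $1-\Theta\xi$. Consequently:

- $[(1-\theta\xi)^{n-1}]_\Theta$ is nonnegative and has sum $1$.
- $[(1-\theta\xi)^n]_\Theta$ is nonnegative and has sum $1-(\theta/\Theta)^n$.
- $[U_\theta]_\Theta$ is nondecreasing in $\theta$, has sum $\theta$, and has last entry $\theta^n/(n\Theta^{n-1})$.

Vector inequalities, absolute values and maxima are taken entrywise. The $k$th unit vector is denoted by $\mathbf 1_k$.

**Lemma 2 (Birth–death form).** *Let $B$ be continuous and nondecreasing, with $\Theta:=B-t>0$. With the convention $p_{-1}=p_n=0$, define*
$$(Fp)_k:=kp_{k-1}-(k+1)p_k,\qquad (Gp)_k:=(k+1)p_{k+1}-kp_k,$$
*and $\mathrm d\mathcal A:=(F\,\mathrm dt+G\,\mathrm dB)/\Theta$. If $p(t,\xi)$ has degree less than $n$ in $\xi$ and continuous coefficients of bounded variation, then*
$$\mathrm d[p]_\Theta=(\mathrm d\mathcal A)[p]_\Theta+[\mathrm dp+\mathcal Tp\,\mathrm dt]_\Theta .$$
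*The matrices $F$ and $G$ are tridiagonal with nonnegative off-diagonal entries, and*
$$\sum_k(Fp)_k=-np_{n-1},\qquad\sum_k(Gp)_k=0.\tag{8}$$

*Proof.* Put $q=1-\Theta\xi$, so that $\xi=(1-q)/\Theta$. Direct differentiation gives
$$\mathrm d(q^k)+\mathcal T(q^k)\,\mathrm dt=\frac{k+1}\Theta(q^k-q^{k+1})\,\mathrm dt+\frac k\Theta(q^k-q^{k-1})\,\mathrm dB .$$
Apply this to $p=\sum_kp_kq^k$ and compare the coefficients of $q^0,\dots,q^{n-1}$. The sums in (8) telescope. ∎

**Lemma 3 (Comparison).** *In the setting of Lemma 2, let $g$ and $\mu$ be continuous vector functions of bounded variation. Suppose that, for an integrable vector $w$,*
$$\mathrm dg=(\mathrm d\mathcal A)g+\gamma\,\mathrm dt,\quad|\gamma|\le w,\qquad \mathrm d\mu\le(\mathrm d\mathcal A)\mu+w\,\mathrm dt+2\,\mathbf 1_{n-1}\mathrm dB .$$
*Suppose also that*
$$|g_{n-1}|\ge\mu_{n-1}\quad\text{almost everywhere with respect to }\mathrm dB.\tag{9}$$
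*Then $S:=\max\{|g|,\mu\}$ and $D:=\sum_kS_k$ satisfy*
$$\mathrm dS\le(\mathrm d\mathcal A)S+w\,\mathrm dt,\qquad \mathrm dD\le\Big(\sum_kw_k-\frac n\Theta S_{n-1}\Big)\mathrm dt.\tag{10}$$

*Proof.* On the set where $S_k=\pm g_k$, one has $\mathrm dS_k=\pm\mathrm dg_k$. Replacing $\pm g$ by $S$ in row $k$ leaves the diagonal term unchanged and can only increase the other terms.

On the set where $\mu_k>|g_k|$, the same argument applies to $\mu$. The extra term occurs only for $k=n-1$, and by (9) it vanishes on that set. This proves the first inequality. Summing it and using (8) gives the second. ∎

**Theorem 1 (Well-posedness and incremental estimate).** *For every continuous input and initial state, (2)–(3) has exactly one solution. It depends continuously on these data, uniformly on compact intervals.*

*Let $(z,\theta)$ and $(\tilde z,\tilde\theta)$ have the same input, and let $h>0$ satisfy $h\ge\max\{\theta_0,\tilde\theta_0\}$. Put*
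$$E:=L(2h-\theta_0-\tilde\theta_0)+\|z(0)-\tilde z(0)\|_h,\qquad\Theta(t):=\max\{\theta(t),\tilde\theta(t),h-t\}.$$
*Then, for all $t\ge0$ and $0\le j<n$,*
$$L|\theta-\tilde\theta|\le E,\qquad|z_{n-1-j}-\tilde z_{n-1-j}|\le\binom{n-1}j\frac{\Theta^j}{j!}E.\tag{11}$$

*Proof.* Take $B=\max\{b,\tilde b,h\}$, and work first on an interval where $\Theta=B-t>0$. Define
$$g:=[P_{z-\tilde z}]_\Theta,\qquad\mu:=[2U_\Theta-U_\theta-U_{\tilde\theta}]_\Theta\ge0,$$
$$\pi:=[(1-\theta\xi)^n]_\Theta,\qquad\tilde\pi:=[(1-\tilde\theta\xi)^n]_\Theta .$$
The input cancels when the two copies of (5) are subtracted, so Lemma 2 gives
$$\mathrm dg=(\mathrm d\mathcal A)g+(\tilde r\tilde\pi-r\pi)\,\mathrm dt.\tag{12}$$
Apply (6) to $\Theta$, $\theta$ and $\tilde\theta$, and discard the nonpositive terms in $\mathrm db$ and $\mathrm d\tilde b$. This gives the inequality for $\mu$ in Lemma 3, with $w=\pi+\tilde\pi$.

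The function $B$ is a running maximum, so $\mathrm dB$ is carried by the times at which $\tau(\max\{|e|,|\tilde e|\})=\Theta$. At such a time, exchange the solutions if necessary so that $n!|e|=\theta^n=\Theta^n$. Then
$$n\Theta^{n-1}|g_{n-1}|=n!\,|e-\tilde e|\ge\Theta^n-\tilde\theta^n=n\Theta^{n-1}\mu_{n-1},$$
which is (9). Furthermore,
$$\sum_kw_k=2-\frac{\theta^n+\tilde\theta^n}{\Theta^n}=\frac n\Theta\,\mu_{n-1}.$$
Lemma 3 therefore yields
$$\mathrm dD\le-\frac n\Theta(S_{n-1}-\mu_{n-1})\,\mathrm dt\le0.\tag{13}$$

Now $\sum_k\mu_k=2\Theta-\theta-\tilde\theta\ge|\theta-\tilde\theta|$, and $D(0)\le E$ by (7). Together with the second inequality in (7), this proves (11) up to the first zero of $\Theta$.

For uniqueness, suppose that the initial states agree, and fix $t>0$. Let $t_0$ be the last time in $[0,t]$ at which $\theta=\tilde\theta=0$, or $t_0=0$ if there is none. The states agree at $t_0$, by assumption or by Lemma 1. Restart both solutions there with $h=\theta(t_0)+\varepsilon$. Then $\Theta>0$ on $[t_0,t]$ and $E=2\varepsilon$. Letting $\varepsilon\to0$ in (11) shows that the states agree at $t$.

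For arbitrary initial states, the solutions meet at the first zero of $\Theta$ by Lemma 1, and they agree afterwards by uniqueness. Hence (11) holds for all time. Continuous dependence follows from uniqueness and Proposition 1. ∎

The same comparison, made with the signal itself, gives a Lyapunov function.

**Theorem 2 (Finite-time exactness and accuracy).** *Let $y=f+\eta$, where $f\in\mathcal F_\delta$ and $\delta<L$.*

*(a) If $\eta=0$, then for every $h>0$ with $h\ge\theta_0$,*
$$x(t)=0\ \text{ and }\ \theta(t)=0\qquad\text{for all }t\ge\frac{L(2h-\theta_0)+\|x(0)\|_h}{L-\delta}.\tag{14}$$

*(b) There is a constant $C$, depending only on $n$ and $\delta/L$, with the following property. If $\eta$ is continuous and $|\eta|\le N$, then after a finite time*
$$\theta\le C(N/L)^{1/n},\qquad|x_i|\le CL^{i/n}N^{(n-i)/n},\quad 0\le i<n.$$

*Proof.* (a) Equation (5) gives $\partial_tP_x+\mathcal TP_x=-f^{(n)}-r(1-\theta\xi)^n$. Apply Lemma 3 with
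$$B=\max\{b,h\},\quad g=[P_x]_\Theta,\quad\mu=[2U_\Theta-U_\theta]_\Theta,\quad w=\delta\mathbf 1_0+[(1-\theta\xi)^n]_\Theta .$$
The inequality for $\mu$ follows from (6) as before. The measure $\mathrm dB$ is carried by the set where $n!|x_0|=\theta^n=\Theta^n$, and there $|g_{n-1}|=\mu_{n-1}$. Since
$$\sum_kw_k=\delta+1-(\theta/\Theta)^n,\qquad\frac n\Theta\,\mu_{n-1}=2-(\theta/\Theta)^n,$$
one obtains $\mathrm dD\le-(1-\delta)\,\mathrm dt$ while $\Theta>0$.

Moreover, $D\ge\Theta$ and $D(0)\le2h-\theta_0+\|x(0)\|_h$. Thus $\Theta$ vanishes at a positive time no later than the bound in (14). At that time $x=0$ by Lemma 1. The continuation $x=0$, $\theta=0$, $r=-f^{(n)}$ is a solution, and by Theorem 1 it is the only one.

(b) This is the homogeneity argument of [9]. By (a), it suffices to treat $N>0$. Put $\rho:=\theta+\sum_i|x_i|^{1/(n-i)}$. By (a) with $h=\tau(1)$, all noise-free solutions with $\rho(0)\le1$ satisfy $\rho=0$ from a common time $T_0$ on.

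Subtracting a polynomial of degree less than $n$ from $f$ and $y$, and its derivatives from $z$, changes neither $x$ nor $\theta$. One may therefore assume $f(0)=\dots=f^{(n-1)}(0)=0$. Such signals form a compact subset of $C^{n-1}[0,T_0]$. By Proposition 1, there are $N_0,K>0$ such that $\rho(0)\le1$ and $|\eta|\le N_0$ imply
$$\rho(T_0)\le\tfrac12,\qquad\rho\le K\ \text{ on }[0,T_0].$$

The equations and the class $\mathcal F_\delta$ are invariant under $(t,\theta,x_i,\eta)\mapsto(ct,c\theta,c^{n-i}x_i,c^n\eta)$. For any $t_0$, set $R=\max\{\rho(t_0),(N/N_0)^{1/n}\}$. Then $\rho\le KR$ on $[t_0,t_0+T_0R]$, and $\rho\le R/2$ at the right endpoint. Iteration gives $\rho(t)\le K(N/N_0)^{1/n}$ for $t\ge2T_0\rho(0)$. ∎

**Remark 1 (Sharpness).** Since $|\dot z_{n-1}|\le L$, the condition $L>\delta$ is also necessary for convergence from every initial state. Suppose that $\theta_0=0$ and that only $x_{n-1}(0)$ is nonzero. Letting $h\to0$ in (14) gives the time $|x_{n-1}(0)|/(L-\delta)$. No estimate with slope at most $L$ has a smaller worst-case time. The exponents in (b) cannot be improved by any differentiator [2].

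The tridiagonal structure also controls sign changes. The following lemma is a forced version of a classical property of totally positive systems [10, 11].

**Lemma 4 (Sign changes along a chain).** *Let $\mathcal A$ be a continuous tridiagonal $n\times n$ matrix function of bounded variation on $[0,T]$, with nondecreasing off-diagonal entries. Let $g$ be continuous and satisfy $\mathrm dg=(\mathrm d\mathcal A)g+\psi\mathbf 1_0\,\mathrm dt$, with $\psi$ integrable. Then $Z(g_{n-1})\le Z(\psi)+n$. The bound improves to $Z(\psi)$ if $g(0)=0$, and to $n-1$ if $\psi=0$.*

*Proof.* Assume $Z(\psi)<\infty$, and choose finitely many times at which $g_{n-1}$ alternates strictly in sign. Take a partition into cells $I_1,\dots,I_M$ whose nodes include these times and the division points of $\psi$ in Definition 2. Put $A^m=\int_{I_m}\mathrm d\mathcal A$ and $\psi_m=\int_{I_m}\psi$.

On cell $m$, perform successively the updates $g_k\leftarrow g_k+A^m_{kl}g_l$ for $|k-l|\le1$, followed by $g_0\leftarrow g_0+\psi_m$. The local error is at most
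$$C\big(\operatorname{osc}_{I_m}g+\operatorname{Var}_{I_m}\mathcal A\big)\operatorname{Var}_{I_m}\mathcal A .$$
By the discrete Gronwall inequality, the scheme converges uniformly at the nodes as the mesh tends to zero.

Let $o_m$ be the computed value of $g_{n-1}$ after $m$ cells. Before cell $m$, form the list
$$(\psi_M,\dots,\psi_m,\ g_0,\dots,g_{n-1},\ o_{m-1},\dots,o_0).$$
For a fine mesh, the next list is obtained by operations of four kinds: multiplying an entry by a positive number, adding to it a nonnegative multiple of a neighbor, deleting it, or duplicating it. None of these increases the number of sign changes, with zeros ignored.

The first list has at most $Z(\psi)+n$ sign changes, and at most $Z(\psi)$ or $n-1$ in the two special cases. The last list contains $(o_M,\dots,o_0)$, which for a fine mesh reproduces the chosen alternations. ∎

**Theorem 3 (Zero-crossing bound).** *Let $y^{(n-1)}$ be absolutely continuous on $[0,T]$. For every $L>0$ and every initial state,*
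$$Z(e)\le Z(y^{(n)})+n .$$
*If $z_i(0)=y^{(i)}(0)$ for all $i<n$, then $Z(e)\le Z(y^{(n)})$. If $y^{(n)}=0$, then $Z(e)\le n-1$.*

*Proof.* Consider an $\varepsilon$-solution with $\varepsilon>0$. Put $x_i=z_i-y^{(i)}$ and $g=[P_x]_\theta$. Since $[(1-\theta\xi)^n]_\theta=0$, equation (5) and Lemma 2 with $B=b$ give
$$\mathrm dg=(\mathrm d\mathcal A)g-y^{(n)}\mathbf 1_0\,\mathrm dt.$$
The entry $g_{n-1}$ has the sign of $e$, so Lemma 4 gives the three bounds for $\varepsilon$-solutions. By Proposition 1 and Theorem 1, these converge uniformly to the solution as $\varepsilon\to0$. Any finite sequence of strict alternations of the limit is therefore present for small $\varepsilon$. ∎

In particular, zero crossings cannot accumulate on an interval where $y^{(n)}$ has finitely many sign changes. No amplitude threshold is involved.

**Theorem 4 (Forgetting of the initial state).** *Let $y=f+\eta$, where $f\in\mathcal F_\delta$, $\delta<L$, and $\eta$ is bounded and uniformly continuous. Then any two solutions satisfy $z-\tilde z\to0$ and $\theta-\tilde\theta\to0$ as $t\to\infty$. Every continuous periodic input has exactly one response with the same period, and this response attracts all solutions.*

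*Proof.* By Theorem 2(b), the errors and time scales are bounded. If the difference of the states tends to zero along some sequence of times, restart (11) at those times with $h=\max\{\theta,\tilde\theta\}+\varepsilon$. Since $\varepsilon$ is arbitrary, this proves convergence. Suppose therefore that the difference stays bounded away from zero.

Use the quantities in the proof of Theorem 1 with $B=\max\{b,\tilde b\}$. By Lemma 1, $\Theta>0$ for $t>0$, and by (13), $D$ has a limit. Shift time by $t_m\to\infty$ and subtract the Taylor polynomials of $f$ of degree $n-1$ at $t_m$. The shifted inputs are locally bounded and equicontinuous.

Proposition 1 and a diagonal argument give two solutions on $\mathbb R$ with a common input. They never coincide, and their errors relative to a limiting signal with $|f^{(n)}|\le\delta$ are bounded. For this pair, $\Theta>0$ everywhere by Lemma 1, and $D$ is a positive constant. Equality must then hold in (10) and (13), so
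$$S_{n-1}=\mu_{n-1},\qquad\mathrm dS=(\mathrm d\mathcal A)S+(\pi+\tilde\pi)\,\mathrm dt.\tag{15}$$

The following observation will be used twice. If $p\ge0$, $\mathrm dp\ge(\mathrm d\mathcal A)p$ and $p_{n-1}(t_1)=0$, then $p=0$ on $(-\infty,t_1]$. Indeed, with $\mathrm d\Gamma=n(\mathrm dt+\mathrm dB)/\Theta$,
$$\mathrm d\big(\exp(\Gamma)\,p_k\big)\ge\exp(\Gamma)\,\frac k\Theta\,p_{k-1}\,\mathrm dt,$$
and the claim follows by downward induction on $k$.

Applied to $S$, the observation gives $\mu_{n-1}=S_{n-1}>0$ everywhere. Thus $\theta\ne\tilde\theta$ everywhere, and by continuity one may assume $\theta>\tilde\theta$. Then $\pi=0$ and $\tilde\pi\ne0$.

Since $B\ge t$ is not constant, (9) provides a time $t_1$ and a sign $\varsigma$ with $S_{n-1}(t_1)=\varsigma g_{n-1}(t_1)$. By (12) and (15), the vector $p=S-\varsigma g\ge0$ satisfies
$$\mathrm dp=(\mathrm d\mathcal A)p+(1-\varsigma\tilde r)\tilde\pi\,\mathrm dt .$$
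The observation forces $p=0$, and hence $\tilde r=\varsigma$, almost everywhere before $t_1$. Consequently $\varsigma\dot{\tilde x}_{n-1}\le-(1-\delta)$ on $(-\infty,t_1]$, which contradicts boundedness.

If $y$ has period $T$, take $f=0$ and let $X=(z,\theta)$ be a solution. Since $X(\cdot+T)$ is also a solution, $X((m+1)T)-X(mT)\to0$. Any limit point of the bounded sequence $X(mT)$ is therefore a fixed point of the continuous period map. The first part gives its uniqueness and attractivity. ∎

**Corollary 1 (Measurable inputs).** *Replace the inner maximum in (2) by an essential supremum, with $b(0)=\theta_0\ge0$. Then Theorem 1 holds for all locally bounded measurable inputs, and Theorem 2(b) holds for all measurable noises with $|\eta|\le N$.*

*Proof.* Now $b$ is nondecreasing and left-continuous, so $\theta$ is lower semicontinuous and its zero set is closed. The constraint $n!|e|\le\theta^n$ holds almost everywhere. The proofs of Proposition 1 and Lemma 1 are unchanged.

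For two solutions, fill each jump of $(b,\tilde b)$ as follows. Freeze $t$, $z$ and $\tilde z$, and project a common increasing level onto $[b(t),b(t^+)]$ and $[\tilde b(t),\tilde b(t^+)]$. In the parameter $t+b+\tilde b$, time, states and deadlines become Lipschitz. The calculation leading to (13) then applies, provided that (9) holds.

Let $B$ be nonconstant in every neighborhood of $t$. After exchanging the solutions if necessary, there are times $s_m\to t$ at which both constraints hold and $s_m+\tau(|e(s_m)|)\to B(t^+)$. Hence $b(t^+)=B(t^+)$. Since $e-\tilde e=z_0-\tilde z_0$ is continuous,
$$n!\,|z_0(t)-\tilde z_0(t)|\ge\theta(t^+)^n-\tilde\theta(t^+)^n .$$
This is (9) if there is no jump at $t$. Inside a filled jump, $B$ increases only where $b=B$ and $\tilde b=\min\{B,\tilde b(t^+)\}$. There $\theta^n-\tilde\theta^n$ is at most the right-hand side above, so (9) holds again. The rest of the proof of Theorem 1 is unchanged.

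In the proof of Theorem 2(b), a noise-free limit may now start with $\theta_0<\tau(|e(0)|)$. Raising $\theta_0$ to this value does not alter the solution for $t>0$, and $h=\tau(1)$ remains admissible. ∎

Consider next the plant of [6],
$$\dot\sigma=a(t)(u+\phi(t)),\qquad0<a_m\le a(t)\le a_M,\qquad|\dot\phi|\le\delta,$$
where $a$ is measurable and $\phi$ is locally absolutely continuous. Let $\theta$ be given by (2) with $n=2$ and $e=\sigma/a_m$, and apply
$$u=-\frac{4e}\theta+\nu,\qquad\dot\nu=-\frac{2e}{\theta^2}.\tag{16}$$
At $\theta=0$, this is interpreted as in Definition 1. If $a\equiv a_m$, the loop is the case $n=2$ of (3). For unknown $a$, the following remains true.

**Proposition 2 (Uncertain input coefficient).** *Let $L>\delta$ and $\theta_0>0$. Solutions of the closed loop exist, and each satisfies $\sigma=u+\phi=0$ for*
$$t\ge\frac{|\nu(0)+\phi(0)|+2L\theta_0}{\min\{L-\delta,\ La_m/a_M\}}.$$
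*Moreover, $Z(\sigma)\le Z(\dot\phi)+2$ on every interval $[0,T]$.*

*Proof.* Existence follows as in Proposition 1. Put $\bar a=a/a_m$, $\kappa=a_M/a_m$ and $\zeta=\nu+\phi$. While $\theta>0$, the variables $g_1=e/\theta=r\theta/2$ and $g_0=\zeta-g_1$ satisfy
$$\begin{aligned}\theta\,\mathrm dg_0&=\big(\theta\dot\phi-\bar ag_0+3(\bar a-1)g_1\big)\mathrm dt+g_1\,\mathrm db,\\ \theta\,\mathrm dg_1&=\big(\bar ag_0-(3\bar a-1)g_1\big)\mathrm dt-g_1\,\mathrm db.\end{aligned}\tag{17}$$
Let $c=3-2/\kappa\ge1$ and $V=\max\{|g_0|,c\theta/2\}+\theta/2$. Recall that $\mathrm db=0$ where $|r|<1$. There are three cases.

- If $|g_0|>c\theta/2$ and $|r|=1$, then $V=|g_0|+|g_1|$, and (17) gives $\mathrm dV\le(\delta-1)\mathrm dt$.
- If $|g_0|>c\theta/2$ and $|r|<1$, the first equation gives $\mathrm dV\le(\delta+\bar a/\kappa-2)\mathrm dt\le(\delta-1)\mathrm dt$.
- If $|g_0|\le c\theta/2$, then $V=(c+1)\theta/2$. For $|r|<1$, one has $\mathrm d\theta=-\mathrm dt$. For $|r|=1$, the second equation gives $\mathrm d\theta\le-(\bar a/\kappa)\mathrm dt$. In both cases $\mathrm dV\le-\mathrm dt/\kappa$.

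Since $\theta\le V\le|\zeta|+2\theta$, the time scale vanishes by the stated time. At any $t_*>0$ with $\theta(t_*)=0$, one has $e=O((t_*-t)^2)$ and $\dot e=\bar a\,(\zeta(t_*)+O(t_*-t))$ from the left. Hence $\zeta(t_*)=0$.

On a later maximal interval with $\theta>0$, the positive function $V$ would start from zero and decrease, which is impossible. Thus the state stays at zero. The crossing bound follows from Lemma 4, applied to (17) on compact intervals before the first zero of $\theta$. ∎

The last result shows that no tuning of (1) has the property in Theorem 1.

**Proposition 3 (Nonuniqueness without memory).** *For every $n\ge2$, $\omega\in(0,1/n]$, positive gains $k_i$ and $N>0$, there is a continuous input with $|y|\le N$ for which (1) has two different solutions starting from $z(0)=0$.*

*Proof.* Use the admissible selection $\lceil0\rfloor^0=0$. With $v_n:=0$, the difference $v=\tilde z-z$ must satisfy
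$$\dot v_{i-1}=v_i-k_i\big(\lceil\tilde e\rfloor^{1-i\omega}-\lceil e\rfloor^{1-i\omega}\big),\qquad\tilde e=e+v_0.\tag{18}$$
Any continuous $e$ can be realized, by integrating (1) and setting $y=z_0-e$. Thus $e$ may be treated as a control.

Let $\Sigma=\{v:v_0=1,\ |v_i|\le\beta\text{ for }1\le i<n\}$, and apply $e=0$ on $[0,t_1]$. Choose $t_1$ small and then $\beta$ small. All solutions from $\Sigma$ then have $v_0>1/2$ on this interval, and $v_{n-1}(t_1)$ is negative and bounded away from zero.

Suppose first that the free motion $\dot v_{i-1}=v_i$ is followed on $[t_1,T]$. For large $T$, the quantity $\Lambda:=-v_0(T)$ is at least a positive constant times $T^{n-1}$, while $v_i(T)=O(T^{n-1-i})$. Since $(n-1)(1-i\omega)>n-1-i$ for $i\ge1$, one can fix $T$ so that, throughout $\Sigma$,
$$\Lambda>2,\qquad|v_i(T)|<\beta\Lambda^{1-i\omega},\quad1\le i<n.\tag{19}$$

To approximate this motion, take $e=s(t)-\chi(t)v_0$, with $s$ and $\chi$ continuous and piecewise linear. The function $s$ vanishes at $t_1$ and $T$ and equals $M$ on $[t_1+\varepsilon,T-\varepsilon]$. The function $\chi$ rises from $0$ to $1$ on that plateau and is constant outside it. The injection terms in (18) are $O(M^{-\omega})$ on the plateau, and are bounded in terms of $M$ on the two ramps. Hence (19) persists if $M$ is large and then $\varepsilon$ is small.

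On the first ramp, $e=s$ and $\tilde e>0$. On the last ramp, $\tilde e=s$ and $e>0$. On the plateau, both are positive. The right-hand side is therefore locally Lipschitz in $v$ along these trajectories. It follows that
$$v(0)\mapsto\big(-v_i(T)/\Lambda^{1-i\omega}\big)_{0\le i<n}$$
is a continuous map of $\Sigma$ into itself, and Brouwer's theorem gives a fixed point.

The resulting arc starts with $(e,\tilde e)=(0,1)$ and ends with $(e,\tilde e)=(\Lambda,0)$. Equation (18) has the symmetry
$$(t,v_i,e,\tilde e)\mapsto(\Lambda^\omega t,\,-\Lambda^{1-i\omega}v_i,\,\Lambda\tilde e,\,\Lambda e),$$
which maps the initial state of the arc to its final state. Concatenate the images of the arc under all negative powers of this symmetry. Their durations $T\Lambda^{-m\omega}$ are summable. This gives a continuous $e$ and a Lipschitz solution $v$ of (18), both zero at $t=0$, with $v\neq0$ at arbitrarily small times.

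Integrate (1) from $z(0)=0$, and set $y=z_0-e$ and $\tilde z=z+v$. Since $y(0)=0$, holding $y$ constant after a sufficiently short time gives $|y|\le N$. ∎

## 4. Analytical illustration

The gains in (3) are the coefficients of $n!\,\mathrm L_n(-s)$, where $\mathrm L_n$ is the Laguerre polynomial.

| $n$ | Gains $i!\binom ni^2$ |
|---|---|
| 2 | 4, 2 |
| 3 | 9, 18, 6 |
| 4 | 16, 72, 96, 24 |
| 5 | 25, 200, 600, 600, 120 |

Where $\theta$ and $r$ are smooth, eliminating $z$ from (4) gives
$$L\sum_{j=0}^n\binom nj\frac1{j!}\frac{\mathrm d^j}{\mathrm dt^j}(\theta^jr)=-y^{(n)}.$$

First let $y=0$ and $\theta=\theta_0-t$, with $\theta_0>0$. For $r=\theta^m$, the sum equals $\theta^m\sum_j(-1)^j\binom nj\binom{j+m}m$, which vanishes for $m<n$. Hence
$$e(t)=\frac L{n!}(\theta_0-t)^nR(t),\qquad0\le t\le\theta_0,$$
gives a solution for every polynomial $R$ of degree less than $n$ with $|R|\le1$ on this interval. Choosing $R$ with $n-1$ simple zeros in $(0,\theta_0)$ shows that the last bound of Theorem 3 is attained.

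Next let $y=-\delta t^n/n!$ with $\delta>L$, and start from the zero state. The unique solution has $r=1$ and $\theta=ct$, where $(1+c)^n=\delta/L$. Sliding is lost without any zero crossing, and the slope of the deadline is $(\delta/L)^{1/n}$.

## 5. Discussion

The bounds of [6] count the excursions of the scalar STA that exceed a chosen amplitude, and they diverge as that amplitude tends to zero. For the modified algorithm, Theorem 3 and Proposition 2 count all crossings. For the unperturbed classical STA, finitely many crossings can already be obtained by choosing $k_1^2\ge8k_2$ [7]. Theorem 3 holds at every order and for perturbations of any size.

Several ingredients have precedents. With a fixed deadline, (3) is an observer of prescribed-time type [12], and algorithms of that type are not robust to noise [13]. Here the error postpones the deadline, which restores robustness. Observers with updated gains appear in [14], and a piecewise Lyapunov function for the STA is used in [15]. Nonuniqueness through events accumulating backward in time is familiar from relay systems and impact mechanics [8, 16, 17]. The new elements are the update (2), its match with the Laguerre gains in Lemma 2, and the functional $D$, which compares solutions that have different gains.

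The differentiator of [18] attains the best possible noise constant by adapting a time scale computed from a stored window of the input. Optimal accuracy has since been extended to arbitrary order [19]. The present algorithm stores only $n+1$ numbers, but its noise constant is not computed and is not claimed to be optimal.

Three further limitations remain. The motion at $\theta=0$ is still an ideal sliding mode. Sampling and actuator dynamics are not covered. For an unknown input coefficient, uniqueness and the incremental estimate are not proved.

## 6. Conclusion

Storing the return time associated with past excursions yields a super-twisting differentiator of arbitrary order with closed-form gains. It is well posed for every locally bounded measurable input, and it is exact in finite time on $\mathcal F_\delta$ when $L>\delta$. For inputs with an integrable $n$th derivative, it adds at most $n$ sign changes to those of that derivative. Discretizations that preserve the birth–death structure are a natural next step.
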